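# A Sharp Width Condition for the Existence of Auxiliary Functions for Equilibrium Problems in Banach Spaces

Claude

*Autonomous unpublished manuscript*

The auxiliary problem method of Huang, Lan, and Teo requires a function on the feasible set whose derivative is strongly monotone and sequentially weak-to-norm continuous. We prove that a bounded convex subset of any Banach space carries such a function if its Kolmogorov widths satisfy $\sum n^{-1/3}d_n^{2/3}<\infty$. No weaker upper bound on the widths suffices. For each positive nonincreasing sequence that makes this series diverge, we construct a compact convex set in a reflexive space whose widths are bounded by the sequence and which carries no strongly monotone mapping at all. The Lipschitz ball of $C[0,1]$ carries none either. For the class of $L_q$ spaces, $2<q<\infty$, the critical power of decay is $1-2/q$.

## 1. Introduction

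Let $K$ be a nonempty convex subset of a real Banach space $X$, and let $f:K\times K\to\mathbb R$ vanish on the diagonal. The equilibrium problem of Blum and Oettli [1] asks for a point $\hat x\in K$ with

$$f(\hat x,y)\ge 0,\quad \forall y\in K. \tag{1.1}$$

Huang, Lan, and Teo [2] fix a step $\rho>0$ and a differentiable auxiliary function $\varphi:K\to\mathbb R$, and determine $x_{n+1}\in K$ from

$$\rho f(x_n,y)-\rho f(x_n,x_{n+1})+\langle\varphi'(x_{n+1})-\varphi'(x_n),y-x_{n+1}\rangle\ge0,\quad\forall y\in K. \tag{1.2}$$

Their convergence theorem [2, Theorem 3.2] is stated for an arbitrary reflexive space. Besides conditions on $f$ and $\rho$, it assumes the following.

**(A)** The mapping $\varphi':K\to X^*$ is strongly monotone and sequentially weak-to-norm continuous.

Two cases of (1.2) are familiar.

(1) For $f(x,y)=\langle F(x),y-x\rangle$, it is Cohen's auxiliary problem principle [3], also known as mirror descent. The prox-method of Nemirovski [4] uses auxiliary functions of the same kind.

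(2) If, moreover, $X$ is a Hilbert space and $\varphi=\frac12\|\cdot\|^2$, it is the projection method. This $\varphi$ satisfies (A) on every compact convex set.

*Remark 1.1.* Suppose that $X$ is reflexive, $K$ is closed and bounded, and (A) holds with constant $\mu$. Every sequence in $K$ has a subsequence $x_n\rightharpoonup x\in K$, and $\mu\|x_n-x\|\le\|\varphi'(x_n)-\varphi'(x)\|\to0$. Hence $K$ is compact.

The existence of $\varphi$ is assumed in [2]. By Remark 1.1, the reach of that paper beyond Hilbert spaces depends on which compact convex sets carry a function satisfying (A).

Much is known about convex functions when no derivative is required. On a whole space, strong convexity is tied to renorming and to martingale inequalities; see Pisier [5] and Borwein et al. [6]. Srebro, Sridharan, and Tewari [7] used martingales to construct bounded uniformly convex functions on symmetric convex sets. Strictly and uniformly convex functions on convex sets were studied in [8, 9]. These results do not provide a strongly monotone derivative in $X^*$ at every point of $K$, and Remark 3.5 shows that this is a stronger demand. The idea of building Hilbert norms from rapidly decreasing widths goes back to the theory of nuclear spaces; see Mityagin [10]. We know of no earlier sharp condition for (A).

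In this paper, we determine exactly which upper bounds on the Kolmogorov widths $d_n(K)$ guarantee (A) in every Banach space. For a bounded convex set, the condition

$$\sum_{n\ge1}n^{-1/3}d_n(K)^{2/3}<\infty \tag{1.3}$$

is sufficient, and $\varphi$ can be taken quadratic (Theorem 3.1). Every bound for which the series diverges is satisfied by a compact convex set, in one fixed reflexive space, that carries no strongly monotone mapping (Theorem 3.3). Thus the theorem of [2] cannot be made applicable to all compact convex sets, even by allowing a discontinuous, unbounded, or nonpotential strongly monotone mapping in place of $\varphi'$. For example, the bound $d_n=O(n^{-1}(\log n)^{-\beta})$ guarantees (A) if and only if $\beta>3/2$. The sharpness concerns conditions on the widths alone: by case (2), an individual set may satisfy (A) without (1.3).

We also treat the Lipschitz ball of $C[0,1]$, find the critical power in $L_q$, and give an error bound for (1.2) under (1.3).

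## 2. Preliminaries

In what follows, $K$ is a nonempty convex subset of a real Banach space $X$.

*Definition 2.1.* A mapping $F:K\to X^*$ is $\mu$-strongly monotone, where $\mu>0$, if $\langle F(x)-F(y),x-y\rangle\ge\mu\|x-y\|^2$ for all $x,y\in K$. A function $\varphi:K\to\mathbb R$ has derivative $\varphi':K\to X^*$ if, for each $x\in K$,

$$D_\varphi(y,x):=\varphi(y)-\varphi(x)-\langle\varphi'(x),y-x\rangle=o(\|y-x\|)\quad\text{as }y\to x\text{ in }K.$$

*Definition 2.2.* For bounded $K$ and $n\ge0$, put

$$d_n(K)=\inf_{\dim E\le n}\ \sup_{x\in K}\operatorname{dist}(x,E),\qquad W(K)=\Big(\sum_{k\ge0}\big(2^kd_{2^k-1}(K)\big)^{2/3}\Big)^{3/2},$$

where $E$ runs over linear subspaces of $X$. By Cauchy condensation, (1.3) is equivalent to $W(K)<\infty$.

*Definition 2.3.* Let $\Omega_m=\{-1,1\}^m$ have the uniform probability, and let $X_m=\ell_\infty(\Omega_m)$. Write $\omega|k$ for the first $k$ letters of $\omega$. For a word $s$ of length $|s|=k<m$, the Haar function $h_s$ equals $\omega_{k+1}$ when $\omega|k=s$, and vanishes otherwise. These functions are orthogonal, and $\mathbb Eh_s^2=2^{-|s|}$.

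We use three published results.

**Lemma 2.4** (see Mignot [11]). *A monotone mapping from an open convex subset of $\mathbb R^N$ into $\mathbb R^N$ is differentiable almost everywhere.*

**Lemma 2.5** (see Burkholder [12]). *Let $g:\Omega_m\to\mathbb R$ and $g_s=\mathbb E(gh_s)$. For every $\tau>0$,*

$$\tau\,\mathbb P\Big\{\Big(\sum_{k<m}4^kg_{\omega|k}^2\Big)^{1/2}>\tau\Big\}\le3\,\mathbb E|g|.$$

**Lemma 2.6** (see Lewis [13]). *Let $E$ be an $n$-dimensional subspace of $L_q$, $2<q<\infty$. There are operators $u:L_q\to\ell_2^n$ and $v:\ell_2^n\to E$ such that $vu$ is the identity on $E$, $\|v\|\le1$, and $\|u\|\le n^{1/2-1/q}$.*

The next lemma adapts the extremal argument of John [14] to a chain of subspaces. For $m=1$, it yields the projection bound of Kadets and Snobar [15].

**Lemma 2.7.** *Let $\{0\}=E_0\subset E_1\subset\dots\subset E_m=E$ be finite-dimensional subspaces of $X$. Let $\delta_1\ge\dots\ge\delta_m>0$ and $S=\sum_k\delta_k\dim(E_k/E_{k-1})$. There exist an inner product $(\cdot,\cdot)$ on $E$, with norm $|\cdot|\ge\|\cdot\|$, and a projection $P$ of $X$ onto $E$ such that*

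$$\sum_{k=1}^m\delta_k|Q_kPy|^2\le S\|y\|^2,\quad\forall y\in X, \tag{2.1}$$

*where $Q_k$ is the orthogonal projection of $E$ onto $E_k\ominus E_{k-1}$.*

*Proof.* Assume $E\ne\{0\}$, fix a basis adapted to the chain, and set $\delta_{m+1}=0$. Among the symmetric bilinear forms $H$ on $E$ with $H(h,h)\ge\|h\|^2$, minimize

$$\Phi(H)=\sum_{k=1}^m(\delta_k-\delta_{k+1})\log\det(H|_{E_k}).$$

The eigenvalues of all these matrices are bounded below by a positive constant, and $\delta_m>0$. Hence $\Phi$ is coercive and has a minimizer $(\cdot,\cdot)$.

Put $D=\sum_k\delta_kQ_k$, so that $\operatorname{tr}D=S$. For self-adjoint $B$, the derivative of $\Phi$ along the forms $((I+tB)\cdot,\cdot)$ at $t=0$ is $\operatorname{tr}(DB)$. The compact set $Z=\{z\in E:|z|=\|z\|=1\}$ is nonempty, since otherwise the minimizer could be scaled down.

We claim that $D/S\in\operatorname{co}\{z\otimes z:z\in Z\}$. Suppose not. All these operators have trace one, so separation and subtraction of a multiple of $I$ give a self-adjoint $B$ with

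$$\operatorname{tr}(DB)<0<(Bz,z),\quad\forall z\in Z.$$

On the sphere $|h|=1$, we have $(Bh,h)>0$ in an open neighborhood of $Z$, while $1-\|h\|^2$ is bounded away from zero outside it. The perturbed form is therefore feasible for small $t>0$ and has a smaller value of $\Phi$. This contradiction proves the claim.

Thus $D=\sum_j\lambda_jz_j\otimes z_j$ with $z_j\in Z$, $\lambda_j\ge0$, and $\sum_j\lambda_j=S$. Choose $v_j\in X^*$ with $\|v_j\|=\langle v_j,z_j\rangle=1$. On $E$ we have $\langle v_j,h\rangle\le|h|$, with equality at $z_j$, so $v_j|_E=(z_j,\cdot)$. Consequently,

$$Py=D^{-1}\sum_j\lambda_j\langle v_j,y\rangle z_j$$

defines a projection onto $E$. By the Cauchy–Schwarz inequality,

$$(DPy,Py)=\sum_j\lambda_j\langle v_j,y\rangle(z_j,Py)\le S^{1/2}\|y\|\,(DPy,Py)^{1/2},$$

which is (2.1). □

The remaining lemmas prepare the counterexamples.

*Definition 2.8.* A box is a set $B=\{\sum_i\xi_ie_i:|\xi_i|\le t_i\}$, where the $e_i$ are finitely many linearly independent vectors and $t_i>0$. We give it the uniform probability. It is *$R$-steep* if every $1$-strongly monotone mapping $G:B\to(\operatorname{span}B)^*$ satisfies $\mathbb P\{\|G\|\ge R\}\ge1/3$.

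By Lemma 2.4, such a $G$ is continuous almost everywhere, hence measurable. Linear isometries preserve steepness.

**Lemma 2.9.** *Let $B_j\subset X$ be $R_j$-steep boxes with $R_j\to\infty$. Suppose that $\sum_jy_j$ converges uniformly over $(y_j)\in\prod_jB_j$. Then the set $K$ of these sums is compact, convex, and symmetric, and no mapping $F:K\to X^*$ is strongly monotone.*

*Proof.* The summation map is continuous and affine on the compact product, which gives the first assertion. Suppose that $F$ is strongly monotone, and scale it so that $\mu=1$.

Let $C_R$ be the closure of $\{x\in K:\|F(x)\|\le R\}$. These closed sets increase to $K$. We may therefore fix $R$ such that $\sum_jy_j\in C_R$ with product probability greater than $2/3$. Choose $j$ with $R_j>R$. By Fubini's theorem, there is $z=\sum_{i\ne j}y_i$ for which

$$\mathbb P\{y\in B_j:z+y\in C_R\}>2/3. \tag{2.2}$$

Let $V=\operatorname{span}B_j$ and $G(y)=F(z+y)|_V$. Take $y$ in the set (2.2) that is a relative interior point of $B_j$ and a continuity point of $G$. Write $x=z+y=\lim x_n$, where $\|F(x_n)\|\le R$. For $h\in V$ and small $t>0$, monotonicity gives

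$$\langle F(x+th),x+th-x_n\rangle\ge-R\|x+th-x_n\|.$$

Let $n\to\infty$, divide by $t$, and let $t\to0$. We obtain $\langle G(y),h\rangle\ge-R\|h\|$ for all $h\in V$. Hence $\|G\|\le R<R_j$ with probability greater than $2/3$, contrary to steepness. □

**Lemma 2.10.** *Let $p>0$, and let finitely many random variables $Z_k\ge0$ satisfy $\mathbb P\{Z_k\le\beta_k\}\le1/4$, where $\beta_k>0$. Then $\sum Z_k^p\ge\frac12\sum\beta_k^p$ with probability at least $1/2$.*

*Proof.* Put $Y=\sum\beta_k^p\mathbf 1_{\{Z_k\le\beta_k\}}$. By Markov's inequality, $Y\le\frac12\sum\beta_k^p$ with probability at least $1/2$. Also, $\sum Z_k^p\ge\sum\beta_k^p-Y$. □

**Lemma 2.11.** *Let $J\subset\{0,\dots,m-1\}$ be nonempty, let $t_k>0$ for $k\in J$, and put $M=\sum_{k\in J}(2^kt_k)^{2/3}$. Then the box*

$$B=\Big\{\sum_{|s|\in J}\xi_sh_s:|\xi_s|\le t_{|s|}\Big\}\subset X_m \tag{2.3}$$

*is $(M^{3/2}/300)$-steep.*

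*Proof.* Let $G$ be $1$-strongly monotone on $B$. Identify points of $B$ with their coordinates $\xi$, and put $g_s(\xi)=\langle G(\xi),h_s\rangle$.

At a point of differentiability, let $H$ be the symmetric part of the Jacobian of $(g_s)$. Strong monotonicity gives $\zeta^{T}H\zeta\ge\|\sum_s\zeta_sh_s\|^2$. Thus $H$ is positive definite, and $\zeta^TH\zeta\ge(u_\omega^T\zeta)^2$ for $u_\omega=(h_s(\omega))_s$. The choice $\zeta=H^{-1}u_\omega$ yields $u_\omega^TH^{-1}u_\omega\le1$. Average over $\omega$, and use orthogonality together with $(H^{-1})_{ss}\ge1/H_{ss}$. We find that

$$\sum_{|s|\in J}\frac{2^{-|s|}}{\partial_sg_s(\xi)}\le1\quad\text{for almost every }\xi,$$

where $\partial_s=\partial/\partial\xi_s$. Hence the positive numbers

$$\gamma_k=2^{-k}\sum_{|s|=k}\mathbb E\frac1{\partial_sg_s}\qquad\text{satisfy}\qquad\sum_{k\in J}\gamma_k\le1. \tag{2.4}$$

Fix $s$ of length $k$ and all coordinates except $\xi_s$. On the resulting segment, $g_s$ is increasing. So $I=\{|g_s|\le\lambda\}$ is an interval, and $\int_I\partial_sg_s\le2\lambda$. By the Cauchy–Schwarz inequality,

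$$\Big(\frac{|I|}{2t_k}\Big)^2\le\frac{\lambda}{t_k}\cdot\frac1{2t_k}\int_{-t_k}^{t_k}\frac{d\xi_s}{\partial_sg_s}.$$

Now choose $\xi$ and $\omega$ independently and uniformly. Averaging over the segments and over $s$, we obtain from Jensen's inequality

$$\mathbb P\{|g_{\omega|k}(\xi)|\le\lambda\}\le(\lambda\gamma_k/t_k)^{1/2}.$$

Lemma 2.10 therefore applies to $Z_k=2^k|g_{\omega|k}(\xi)|$ and $\beta_k=2^kt_k/(16\gamma_k)$. By Hölder's inequality and (2.4),

$$M=\sum_k(16\beta_k)^{2/3}\gamma_k^{2/3}\le\Big(256\sum_k\beta_k^2\Big)^{1/3}.$$

With $\tau=M^{3/2}/25$, it follows that

$$\sum_kZ_k^2\ge M^3/512>\tau^2 \tag{2.5}$$

with probability at least $1/2$. Consequently, the set of $\xi$ for which (2.5) has $\omega$-probability at least $1/4$ has measure at least $1/3$.

Fix such a $\xi$. By the Hahn–Banach theorem, there is $g:\Omega_m\to\mathbb R$ with $\mathbb E|g|=\|G(\xi)\|$ and $\mathbb E(gh_s)=g_s(\xi)$ for $|s|\in J$. Lemma 2.5 gives $\tau/4\le3\|G(\xi)\|$, that is, $\|G(\xi)\|\ge M^{3/2}/300$. □

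## 3. Main results

We begin with the construction of the auxiliary function.

**Theorem 3.1.** *Let $K$ be a bounded convex subset of a real Banach space $X$ satisfying (1.3). There is a symmetric linear mapping $A:\operatorname{span}K\to X^*$, uniformly continuous on $K$, such that*

$$\langle Ah,h\rangle\ge\|h\|^2\quad\forall h\in\operatorname{span}K,\qquad\sup_{x\in K}\|Ax\|\le3W(K). \tag{3.1}$$

*The function $\varphi(x)=\frac12\langle Ax,x\rangle$ has derivative $A|_K$ and satisfies (A) with $\mu=1$.*

*Proof.* We may assume $K\ne\{0\}$. For $k\ge1$, let $r_k=d_{2^{k-1}-1}(K)+\eta4^{-k}$, and put $T=\sum_{k\ge1}(2^kr_k)^{2/3}$. As $\eta\downarrow0$, we have $T^{3/2}\to2W(K)$. Fix $\eta>0$ with $T^{3/2}\le3W(K)$.

For $k\ge0$, choose a subspace of dimension at most $2^k-1$ that approximates $K$ within $r_{k+1}$. Let $E_k$ be the sum of the subspaces with indices $0,\dots,k$. Then

$$E_0=\{0\},\qquad\dim(E_k/E_{k-1})\le2^k,\qquad\sup_{x\in K}\operatorname{dist}(x,E_{k-1})\le r_k.$$

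The numbers $\delta_k=(2^{-k}r_k^2)^{1/3}$ decrease to zero, and

$$\sum_k2^k\delta_k=\sum_kr_k^2/\delta_k^2=T. \tag{3.2}$$

Define

$$p(x)=\Big(\sum_{k\ge1}\delta_k^{-2}\operatorname{dist}(x,E_{k-1})^2\Big)^{1/2}.$$

The linear space $Y=\{x:p(x)<\infty\}$ contains every $E_k$. It also contains $K$, where $p\le T^{1/2}$.

Apply Lemma 2.7 to $E_0,\dots,E_m$, noting that $S\le T$, and set $\mathcal B_m(x,y)=(Px,Py)$. Since $Q_kP$ vanishes on $E_{k-1}$, (2.1) gives

$$\delta_k^{1/2}|Q_kPx|\le T^{1/2}\operatorname{dist}(x,E_{k-1}).$$

Using the Cauchy–Schwarz inequality and (2.1) once more, we get

$$|\mathcal B_m(x,y)|\le T^{1/2}\sum_{k=1}^m\frac{\operatorname{dist}(x,E_{k-1})}{\delta_k}\,\delta_k^{1/2}|Q_kPy|\le Tp(x)\|y\|.$$

For $x\in Y$ and $y\in X$, let $\langle Ax,y\rangle$ be the limit of $\mathcal B_m(x,y)$ along a fixed free ultrafilter. Then $A:Y\to X^*$ is linear and symmetric, and

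$$\|Ax\|\le Tp(x). \tag{3.3}$$

This proves the second inequality in (3.1).

The first inequality holds on each $E_l$, because $\mathcal B_m(h,h)\ge\|h\|^2$ there for $m\ge l$. For general $h\in Y$, let $h_l$ be a nearest point in $E_l$. Then $\|h-h_l\|\le\delta_{l+1}p(h)\to0$. Moreover, $\operatorname{dist}(h_l,E_{k-1})$ vanishes for $k>l$ and is at most $2\operatorname{dist}(h,E_{k-1})$ for $k\le l$. Hence $p(h_l)\le2p(h)$, and

$$|\langle Ah,h\rangle-\langle Ah_l,h_l\rangle|=|\langle A(h+h_l),h-h_l\rangle|\le3Tp(h)\|h-h_l\|\to0.$$

Thus (3.1) holds.

For $x,y\in K$,

$$p(x-y)^2\le\sum_k\delta_k^{-2}\min\{\|x-y\|,2r_k\}^2.$$

By (3.2) and dominated convergence, the right side tends to zero with $\|x-y\|$. In view of (3.3), $A$ is uniformly continuous on $K$. Since $D_\varphi(y,x)=\frac12\langle Ay-Ax,y-x\rangle$, the function $\varphi$ has derivative $A|_K$. Finally, $K$ is bounded and its widths tend to zero, so it is relatively compact. Weakly convergent sequences in $K$ therefore converge in norm, and (A) follows. □

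*Remark 3.2.* One may also read differentiability in the ambient sense. The function $\tilde\varphi(y)=\sup_{u\in K}\{\varphi(u)+\langle Au,y-u\rangle\}$ is a convex Lipschitz extension of $\varphi$ to $X$. It is Fréchet differentiable at every $x\in K$, since

$$0\le\tilde\varphi(x+h)-\varphi(x)-\langle Ax,h\rangle\le\sup_{u\in K}\big\{\|Au-Ax\|\,\|h\|-\tfrac12\|u-x\|^2\big\}=o(\|h\|).$$

We next show that (1.3) cannot be weakened.

**Theorem 3.3.** *Let $X$ be the separable reflexive space $(\bigoplus_{m\ge1}X_m)_{\ell_2}$. Let $(\varepsilon_n)_{n\ge0}$ be positive and nonincreasing, with*

$$\sum_{n\ge1}n^{-1/3}\varepsilon_n^{2/3}=\infty. \tag{3.4}$$

*There is a compact convex symmetric set $K\subset X$ such that $d_n(K)\le\varepsilon_n$ for all $n$ and no mapping $K\to X^*$ is strongly monotone. In particular, no function on $K$ satisfies (A).*

*Proof.* If $\varepsilon_n$ has a positive limit $\varepsilon$, replace it by $\varepsilon/(n+1)$. We may thus assume $\varepsilon_n\to0$. For $k\ge0$, put $t_k=\varepsilon_{2^{k+1}}-\varepsilon_{2^{k+2}}$, so that $\sum_{l\ge k}t_l=\varepsilon_{2^{k+1}}$. Subadditivity of $t\mapsto t^{2/3}$ gives

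$$(2^k\varepsilon_{2^{k+1}})^{2/3}\le\sum_{l\ge k}2^{-2(l-k)/3}(2^lt_l)^{2/3}.$$

Summing over $k$ and using (3.4), we see that $\sum_l(2^lt_l)^{2/3}=\infty$.

Choose $0=m_0<m_1<\cdots$ so that the sets $J_j=\{k:m_{j-1}\le k<m_j,\ t_k>0\}$ satisfy $\sum_{k\in J_j}(2^kt_k)^{2/3}\ge j$. Let $B_j$ be the box (2.3) with levels $J_j$, placed in the summand $X_{m_j}$. By Lemma 2.11, it is $(j^{3/2}/300)$-steep.

Haar functions of one level have disjoint supports, so the component of level $k$ of any point of these boxes has norm at most $t_k$. Since $\sum t_k<\infty$, Lemma 2.9 applies to $K=\sum_jB_j$.

It remains to bound the widths. The levels below $k$ span a space of dimension at most $2^k-1$. For $2^k-1\le n<2^{k+1}-1$, we conclude that

$$d_n(K)\le\sum_{l\ge k}t_l=\varepsilon_{2^{k+1}}\le\varepsilon_n.\qquad\square$$

The same obstruction occurs on a classical set.

**Theorem 3.4.** *Let*

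$$\Lambda=\{x\in C[0,1]:x(0)=0,\ |x(t)-x(t')|\le|t-t'|\text{ for all }t,t'\}.$$

*No mapping $\Lambda\to C[0,1]^*$ is strongly monotone for the uniform norm.*

*Proof.* Consider the box (2.3) with $t_k=\theta2^{-k}$ for $0\le k<m$. It is $(\theta m^{3/2}/300)$-steep.

List $\Omega_m$ in lexicographic order. For each $k<m$, exactly $2^k$ consecutive pairs have a longest common prefix of length $k$. Across such a pair, an element of $B$ changes by at most $2\sum_{l\ge k}t_l\le4\theta2^{-k}$. Its first value has modulus at most $2\theta$. These $2^m$ bounds add up to $\theta(4m+2)$.

Divide $[0,1]$ into $2^m$ intervals with lengths proportional to these bounds, in the order of the list. For $x\in X_m$, let $\iota x$ be the piecewise linear function that vanishes at $0$ and takes the successive values of $x$ at the right endpoints. Then $\iota$ is a linear isometry, and $\iota B\subset\theta(4m+2)\Lambda$.

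Take $m_j=16^j$ and $\theta_j=2^{-j}/(4m_j+2)$ for $j\ge1$. The resulting boxes lie in $2^{-j}\Lambda$, and $\theta_jm_j^{3/2}\to\infty$. By Lemma 2.9, their sum is a subset of $\Lambda$ that carries no strongly monotone mapping. □

*Remark 3.5.* The function $x\mapsto\int_0^1\dot x^2$ is bounded and lower semicontinuous on $\Lambda$. It is strongly convex for the uniform norm, because $\|x\|_\infty^2\le\int_0^1\dot x^2$ when $x(0)=0$. Criteria for the existence of bounded strongly convex functions therefore cannot detect Theorem 3.4.

Slightly more regularity restores (A). Restrict $\Lambda$ to the functions whose derivative has modulus of continuity at most $(\log(e/t))^{-\beta}$. Piecewise linear interpolation gives $d_n=O(n^{-1}(\log n)^{-\beta})$, so Theorem 3.1 applies when $\beta>3/2$.

Uniform convexity and smoothness of the space do not remove the obstruction.

**Theorem 3.6.** *Let $2<q<\infty$, $q'=q/(q-1)$, and $\theta=1-2/q$.*

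(i) *If $K\subset L_q$ is bounded and convex, and $d_n(K)=O(n^{-\alpha})$ for some $\alpha>\theta$, then a quadratic function on $K$ satisfies (A).*

(ii) *The compact convex set $K=\{x\in\ell_q:|x_i|\le i^{-1/q'}\text{ for all }i\}$ has $d_n(K)=O(n^{-\theta})$ and carries no strongly monotone mapping into $\ell_{q'}$.*

*Proof.* (i) Choose nested subspaces $E_k$ with $E_0=\{0\}$, $\dim E_k\le2^{k+1}$, and $\sup_{x\in K}\operatorname{dist}(x,E_k)=O(2^{-\alpha k})$. Let $P_k=v_ku_k$ be given by Lemma 2.6, with $u_0=v_0=0$. We have

$$(P_k-P_{k-1})y=V_k(u_ky,u_{k-1}y),\qquad V_k(\zeta,\zeta')=v_k\zeta-v_{k-1}\zeta',$$

where $\|V_k\|\le\sqrt2$ on the Hilbert direct sum. Let $w_ky$ be $\sqrt2$ times the orthogonal projection of $(u_ky,u_{k-1}y)$ onto $(\ker V_k)^\perp$. Then

$$\|(P_k-P_{k-1})y\|\le|w_ky|,\qquad w_k|_{E_{k-1}}=0,\qquad\|w_k\|^2=O(2^{\theta k}).$$

On $K$, the terms of $Ax=\sum_{k\ge1}2k^2w_k^*w_kx$ have norm $O(k^22^{(\theta-\alpha)k})$, uniformly in $x$. So $A$ is a symmetric linear mapping on $\operatorname{span}K$, continuous on $K$. For $h\in\operatorname{span}K$, we have $\|h-P_kh\|\le(1+\|P_k\|)\operatorname{dist}(h,E_k)\to0$. Hence

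$$\|h\|^2\le\Big(\sum_k|w_kh|\Big)^2\le\Big(\sum_k\frac1{2k^2}\Big)\langle Ah,h\rangle\le\langle Ah,h\rangle.$$

Condition (A) follows as at the end of the proof of Theorem 3.1.

(ii) Put $t_i=i^{-1/q'}$. Then $d_n(K)\le(\sum_{i>n}t_i^q)^{1/q}=O(n^{-\theta})$. Split the positive integers into consecutive finite blocks $I_j$ with $\sum_{i\in I_j}1/i\to\infty$, and let $B_j$ be the corresponding coordinate boxes.

If $G=(g_i)$ is $1$-strongly monotone on $B_j$, then $g_i$ increases in $\xi_i$ with slope at least one. Thus $\mathbb P\{|g_i|\le t_i/4\}\le1/4$. By Lemma 2.10,

$$\|G\|^{q'}\ge\tfrac12\,4^{-q'}\sum_{i\in I_j}1/i$$

with probability at least $1/2$. Lemma 2.9 now applies to $K=\sum_jB_j$. □

We finally return to problem (1.1). The descent estimate below is that of [2], and the passage from descent to a rate is standard (compare [16]). Theorem 3.1 supplies the auxiliary function and a constant that depends on the geometry only through $W(K)$.

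**Theorem 3.7.** *Let $K$ be a compact convex subset of a real Banach space satisfying (1.3), and let $\varphi$ be given by Theorem 3.1. Suppose that (1.1) has a solution $\hat x$ and that the following conditions hold.*

(i) *Each $f(x,\cdot)$ is convex and lower semicontinuous.*

(ii) *For some $a\le0$, $b>0$, $c\in\mathbb R$, and all $x,y,z\in K$,*

$$f(x,y)-f(x,z)-f(z,y)\ge a\|x-y\|^2+b\|x-z\|^2+c\|x-y\|\,\|x-z\|.$$

*If $\rho>0$ and $\rho(c^2-4ab)<2b$, then (1.2) defines a unique sequence from every $x_0\in K$, and for $n\ge1$,*

$$\|x_n-\hat x\|^2\le\frac{18\,W(K)^2}{\sigma n},\qquad\sigma=b\rho-\frac{c^2\rho^2}{2(1+2a\rho)}>0. \tag{3.5}$$

*Proof.* Inequality (1.2) characterizes the unique minimizer on $K$ of the lower semicontinuous, strongly convex function $\rho f(x_n,\cdot)+D_\varphi(\cdot,x_n)$. The step condition gives $1+2a\rho>0$ and $\sigma>0$.

Put $\Theta_n=D_\varphi(\hat x,x_n)$. Use (1.2) at $y=\hat x$, the inequality $f(\hat x,x_{n+1})\ge0$, and (ii), and complete the square. This gives

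$$\begin{aligned}\Theta_n-\Theta_{n+1}&=D_\varphi(x_{n+1},x_n)+\langle Ax_{n+1}-Ax_n,\hat x-x_{n+1}\rangle\\&\ge\tfrac12\|x_{n+1}-x_n\|^2+\rho\,[f(x_n,x_{n+1})-f(x_n,\hat x)-f(\hat x,x_{n+1})]\\&\ge\sigma\|x_n-\hat x\|^2.\end{aligned}$$

By (3.1), $\frac12\|x_n-\hat x\|^2\le\Theta_n\le3W(K)\|x_n-\hat x\|$. As long as $\Theta_{n+1}>0$, we therefore have $1/\Theta_{n+1}\ge1/\Theta_n+\sigma/(9W(K)^2)$. Summation yields (3.5). □

*Remark 3.8.* Conditions (i) and (ii) put no further restriction on $K$ or on the norm. Indeed, let

$$\kappa(x,y)=\min_{u\in K}\big\{\tfrac12\|x-u\|^2+D_\varphi(y,u)\big\},\qquad f(x,y)=\varphi(y)-\varphi(x)-\kappa(x,y).$$

Then $f(x,\cdot)$ is a supremum of continuous affine functions, and $\frac14\|x-y\|^2\le\kappa(x,y)\le\frac12\|x-y\|^2$. Hence (ii) holds with $a=-1/2$, $b=1/4$, and $c=0$. The minimizer of $\varphi$ on $K$ solves (1.1).

## References

[1] E. Blum and W. Oettli, "From optimization and variational inequalities to equilibrium problems," *The Mathematics Student*, vol. 63, pp. 123–145, 1994.

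[2] N.-J. Huang, H.-Y. Lan, and K. L. Teo, "On the existence and convergence of approximate solutions for equilibrium problems in Banach spaces," *Journal of Inequalities and Applications*, vol. 2007, Article ID 17294, 2007.

[3] G. Cohen, "Auxiliary problem principle extended to variational inequalities," *Journal of Optimization Theory and Applications*, vol. 59, pp. 325–333, 1988.

[4] A. Nemirovski, "Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems," *SIAM Journal on Optimization*, vol. 15, pp. 229–251, 2004.

[5] G. Pisier, "Martingales with values in uniformly convex spaces," *Israel Journal of Mathematics*, vol. 20, pp. 326–350, 1975.

[6] J. Borwein, A. J. Guirao, P. Hájek, and J. Vanderwerff, "Uniformly convex functions on Banach spaces," *Proceedings of the American Mathematical Society*, vol. 137, pp. 1081–1091, 2009.

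[7] N. Srebro, K. Sridharan, and A. Tewari, "On the universality of online mirror descent," in *Advances in Neural Information Processing Systems*, vol. 24, 2011.

[8] L. García-Lirola, J. Orihuela, and M. Raja, "Compact convex sets that admit a lower semicontinuous strictly convex function," arXiv:1510.07921, 2015.

[9] G. Grelier and M. Raja, "On uniformly convex functions," *Journal of Mathematical Analysis and Applications*, vol. 505, Article 125442, 2022.

[10] B. S. Mityagin, "Approximate dimension and bases in nuclear spaces," *Russian Mathematical Surveys*, vol. 16, no. 4, pp. 59–127, 1961.

[11] F. Mignot, "Contrôle dans les inéquations variationelles elliptiques," *Journal of Functional Analysis*, vol. 22, pp. 130–185, 1976.

[12] D. L. Burkholder, "Distribution function inequalities for martingales," *The Annals of Probability*, vol. 1, pp. 19–42, 1973.

[13] D. R. Lewis, "Finite dimensional subspaces of $L_p$," *Studia Mathematica*, vol. 63, pp. 207–212, 1978.

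[14] F. John, "Extremum problems with inequalities as subsidiary conditions," in *Studies and Essays Presented to R. Courant on His 60th Birthday*, pp. 187–204, Interscience, New York, 1948.

[15] M. I. Kadets and M. G. Snobar, "Some functionals over a compact Minkowski space," *Mathematical Notes*, vol. 10, pp. 694–696, 1971.

[16] W. Azizian, F. Iutzeler, J. Malick, and P. Mertikopoulos, "The rate of convergence of Bregman proximal methods: local geometry vs. regularity vs. sharpness," *SIAM Journal on Optimization*, 2024; arXiv:2211.08043.
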